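\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Rem}{Remark}
\newcommand{\He}{\mathbf{He}}
\newcommand{\tr}{\operatorname{tr}}

\title{\LARGE\bf Limits on the Benefit of Dilated Matrix Inequalities in Multi-Objective Control Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suitably tuned dilated matrix inequalities (MIs) do at least as well as a common Lyapunov matrix in multi-objective design. We ask how much better they can do, for the continuous-time dilation of Sajjadi-Kia and Jabbari and plants without uncertainty. Consider $N$ $L_2$ gain objectives without feedthrough on a closed loop of order $n$. If the MIs share their scalar parameter, the supremum of the improvement factor is exactly $\min\{N,n\}$. Independent scalars also rescale the Lyapunov matrix of each objective. Beyond this rescaling, the largest improvement is of order $\min\{N,n,F\}$, where $F$ is explicit and decreases to one as the scalars move apart. For disturbance attenuation with a bounded actuator, again without feedthrough and with a shared scalar, the improvement has no bound independent of $n$. However, an actuator larger by a factor $1+\delta$, $0<\delta\le1$, brings the conventional design within a factor $33/\delta$ of the dilated one, and the order $1/\delta$ is sharp.
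\end{abstract}

\section{INTRODUCTION}

A multi-objective synthesis problem is usually made convex by requiring one Lyapunov matrix to certify every specification \cite{boyd,sgc}. Matrix dilation moves this requirement to a slack matrix $G$ and leaves each specification its own Lyapunov matrix. The technique was established in discrete time \cite{dgb}, and many continuous-time versions followed \cite{eh,pip,zd,roc,epa}. Sajjadi-Kia and Jabbari \cite{sj,sj2} dilate the bounded real MI with the help of a scalar $\epsilon\in(0,1)$. In \cite{sj} they treat the invariant set and constraint MIs in the same way, and prove that the resulting design for a bounded actuator is never worse than the conventional one. Their examples show improvements of $15\%$ to $36\%$ with a shared $\epsilon$, and more when the $\epsilon$'s vary independently.

\smallskip
The comparison theorems that we know in this literature all point in that direction. They show that nothing is lost, and the size of the benefit is left to numerical examples. The recent study \cite{lee} of the limits of convexification concerns which sets of controllers can be represented, and not the size of this benefit. The closest quantitative results seem to be those for the joint spectral radius of $N$ matrices of order $n$, where a common quadratic function loses at most a factor $\sqrt{\min\{N,n\}}$ \cite{as,bn}. For $L_2$ gains there is no such bound relative to the true performance (Remark~\ref{rem:true}), so dilation has unlimited room for improvement.

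\smallskip
Here, we ask how much of this room it can use. We show that every solution of the dilated MIs yields a common Lyapunov matrix for the same controller, at a quantified cost. For $N$ $L_2$ gain objectives without feedthrough and a shared $\epsilon$, the cost is a factor $\min\{N,n\}$, which cannot be lowered (Theorems~\ref{thm:main} and~\ref{thm:sharp}). For independent $\epsilon_i$ the same bound holds if objective $i$ uses $1-\epsilon_i$ times the common matrix. One might expect widely different $\epsilon_i$ to permit the largest benefit. Beyond the rescaling, the opposite is true: separating any two of them bounds the benefit independently of $N$ and $n$. We determine this bound up to absolute constants (Theorems~\ref{thm:spread} and~\ref{thm:spreadlow}).

\smallskip
Finally, we compare the two algorithms of \cite{sj} for a bounded actuator. Without feedthrough and with a shared $\epsilon$, the improvement can grow linearly with $n$. All but a factor $33/\delta$ of it is recovered by giving the conventional design a relative actuator margin $\delta\le1$ (Theorems~\ref{thm:sat} and~\ref{thm:satlow}).

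\smallskip
We work with a closed loop of order $n$ whose channels are
\begin{equation}
\dot x=Ax+B_iw_i,\qquad z_i=C_ix+D_iw_i,\qquad i=1,\dots,N .
\end{equation}
Our upper bounds leave the controller unchanged, so they apply to state feedback, output feedback and structured controllers alike. We write $\He(A)=A+A^*$, $|\cdot|$ for the Euclidean norm, and $e_i$ for the coordinate vectors.

\section{Common Lyapunov Matrices from Dilated MIs}

This section puts the dilated MI in a convenient form, shows how several such MIs can be averaged, and prepares the examples.

\subsection{A Quadratic Form for the Dilated MI}

\begin{Lem}[\cite{boyd,sj}]
The matrix $A$ is stable and the channel $(B,C,D)$ has $L_2$ gain less than $\gamma$ if and only if some $Q>0$ satisfies
\begin{equation}\label{con}
\begin{pmatrix}\He(AQ)&B&QC^T\\ \star&-\gamma I&D^T\\ \star&\star&-\gamma I\end{pmatrix}<0,
\end{equation}
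and if and only if some $X>0$, square $G$ and $0<\epsilon<1$ satisfy
\begin{equation}\label{dil}
\begin{pmatrix}X&B&0&-X\\ \star&-\gamma I&D^T&0\\ \star&\star&-\gamma I&0\\ \star&\star&\star&0\end{pmatrix}
+\He(\mathcal Q^TG\mathcal P)<0,
\end{equation}
where $\mathcal P=[\,I\ \ 0\ \ 0\ \ {-2\epsilon I}\,]$ and $\mathcal Q=[\,A^T-\frac12I\ \ 0\ \ C^T\ \ I\,]$.
\end{Lem}

Fix a normalizing constant $b>0$, and put $a=(1-\epsilon)/b$ and $\tau=2\epsilon/(1-\epsilon)$. We call
\begin{equation}\label{scale}
(bG,\ X/a,\ B/\sqrt a,\ \sqrt a\,C)
\end{equation}
the \emph{scaled data}, and in the proofs we denote them again by $(G,X,B,C)$. Evaluate the quadratic form of (\ref{dil}) at $(p,\sqrt a\,w,\sqrt a\,v,r+p/2)$ and divide by $a$. This shows that (\ref{dil}) is equivalent to negative definiteness of
\begin{equation}\label{form}
\begin{split}
\Phi(p,r,w,v)={}&-2p^TXr+2(A^Tp+C^Tv+r)^TG(p-\tau r)\\
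&+2p^TBw+2v^TDw-\gamma(|w|^2+|v|^2).
\end{split}
\end{equation}
In particular $\|D\|<\gamma$. For the scaled data, define $M(X,\gamma)\ge0$ by
\[
M(X,\gamma)=[\,B\ \ XC^T]\,\Gamma(\gamma)^{-1}[\,B\ \ XC^T]^T,\qquad
\Gamma(\gamma)=\begin{pmatrix}\gamma I&-D^T\\-D&\gamma I\end{pmatrix}.
\]
Then $p^TMp$ is the maximum over $w,v$ of $2p^T(Bw+XC^Tv)+2v^TDw-\gamma(|w|^2+|v|^2)$. By a Schur complement, $\He(AQ)+M(Q,\gamma)<0$ says that $aQ$ satisfies (\ref{con}) for the original data.

If $D=0$, then $M=(BB^T+XC^TCX)/\gamma$. In this case, setting $r=0$, $p=0$ or $r=p/\tau$ in (\ref{form}) and maximizing over $w,v$ gives, respectively,
\begin{align}
|B^Tp|^2+|CGp|^2&<-2\gamma\,p^TAGp\qquad(p\ne0),\label{low}\\
\tau|CGr|^2&\le2\gamma\,r^TGr,\label{high}\\
\tau BB^T&\le2\gamma X.\label{floor}
\end{align}

\subsection{Averaging MIs with Different Scalars}

The products of $G$ with different $\epsilon_i$ prevent us from simply adding the MIs. The remedy is to evaluate each at its own value of $r$.

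\begin{Lem}\label{lem:avg}
Let $\Phi_1,\dots,\Phi_N$ be negative definite forms (\ref{form}) with a common $G$ and otherwise arbitrary data $A_i,B_i,C_i,D_i,\gamma_i,\tau_i$ and $X_i>0$. For $\lambda_i\ge0$ with $\sum\lambda_i=1$, put
\[
\frac1{\tau_\lambda}=\sum\frac{\lambda_i}{\tau_i},\qquad
X_\lambda=\sum\frac{\lambda_i\tau_\lambda}{\tau_i}X_i,\qquad
A_\lambda=\sum\lambda_iA_i .
\]
Then $X_\lambda$ is a convex combination of the $X_i$, and
\begin{equation}\label{avg}
\He(A_\lambda X_\lambda)+\sum\lambda_iM_i(X_\lambda,\gamma_i)<0 .
\end{equation}
\end{Lem}

\begin{proof}
Given $r$, let $r_i=\tau_\lambda r/\tau_i$. Then $\sum\lambda_ir_i=r$ and $p-\tau_ir_i=p-\tau_\lambda r$ for every $i$. Hence
\begin{equation}\label{sum}
\begin{split}
\sum\lambda_i\Phi_i(p,r_i,w_i,v_i)={}&-2p^TX_\lambda r+2\Big(A_\lambda^Tp+\sum\lambda_iC_i^Tv_i+r\Big)^TG(p-\tau_\lambda r)\\
&+\sum\lambda_i\big(2p^TB_iw_i+2v_i^TD_iw_i-\gamma_i(|w_i|^2+|v_i|^2)\big).
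\end{split}
\end{equation}
This is negative for $p\neq0$. The choice $r=-A_\lambda^Tp-\sum\lambda_iC_i^Tv_i$ removes $G$. Maximizing over all $w_i,v_i$ gives (\ref{avg}).
\end{proof}

\subsection{Dilated MIs for Lightly Damped Systems}

For a lightly damped system, one slack matrix accommodates independent small corrections of the Lyapunov matrices. We use a resolvent for $G$, an idea that appears in \cite{eh}.

\begin{Lem}\label{lem:light}
Let $J=-J^T$, $Y=Y^T$ and $s,\sigma,\tau>0$. Suppose that $\|D\|<\gamma$ and
\[
\He(JY)-2\sigma sI+M_0(sI,\gamma)<0,
\]
where $M_0$ is formed from $(B_0,C_0,D)$. Then, for all small $h>0$, the form (\ref{form}) is negative definite with
\[
A=J-\sigma hI,\quad B=\sqrt hB_0,\quad C=\sqrt hC_0,\quad X=sI+hY,\quad G=s(I-\tau J)^{-1}.
\]
\end{Lem}

\begin{proof}
Substitute $r=Jp+y$, so that $G(p-\tau r)=sp-\tau Gy$. The two terms in $sp^Ty$ cancel. In the variables $\hat p=\sqrt h\,p$, $y$, $w$, $v$, the form converges as $h\to0$ to
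\[
\hat p^T\big(\He(JY)-2\sigma sI\big)\hat p+2\hat p^T(B_0w+sC_0^Tv)+2v^TDw-\gamma(|w|^2+|v|^2)-2\tau y^TGy .
\]
This limit is negative definite, because $\He(G)>0$.
\end{proof}

Let $U_k$ be the orthogonal matrix of order $k$ with $U_ke_i=e_{i+1}$ for $i<k$ and $U_ke_k=(-1)^{k+1}e_1$. It does not have the eigenvalue $-1$, so $J_k=(U_k-I)(U_k+I)^{-1}$ is defined and skew-symmetric. Moreover, $U_k$ is a polynomial in $J_k$. A symmetric matrix that commutes with $J_k$ therefore commutes with $U_k$, and so has a constant diagonal. The map $Y\mapsto\He(J_kY)=J_kY-YJ_k$ is skew-adjoint on symmetric matrices, so its range is the orthogonal complement of its kernel. Consequently there are symmetric $Y_i$ with
\begin{equation}\label{Yi}
\He(J_kY_i)=\tfrac1kI-e_ie_i^T,\qquad i=1,\dots,k .
\end{equation}

\section{A multi-objective problem with several $L_2$ gains}\label{sec:multi}

In this section, the goal is to minimize a bound $\gamma$ on the $L_2$ gains of all $N$ channels. Weights can be absorbed in the channel matrices. Fix $\epsilon_1,\dots,\epsilon_N\in(0,1)$ and a class of controllers, and consider two algorithms.
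\begin{itemize}
\item \textbf{Algorithm 1} (Conventional): Minimize $\gamma$ subject to (\ref{con}) for each channel $i$, with Lyapunov matrix $Q_i$. The infimum is $\gamma_{con}$ if $Q_i=Q$, and $\gamma_{sc}$ if $Q_i=(1-\epsilon_i)Q$, for a common $Q>0$.
\item \textbf{Algorithm 2} (Dilated): Minimize $\gamma$ subject to (\ref{dil}) for each channel $i$, with scalar $\epsilon_i$, its own $X_i>0$ and a common $G$. The infimum is $\gamma_{new}$.
\end{itemize}
The two versions of Algorithm 1 have the same computational cost, and $\gamma_{sc}=\gamma_{con}$ when the $\epsilon_i$ are equal. If $D=0$ and $Q$ satisfies (\ref{con}), then $tQ$ does so at level $\max\{t,1/t\}\gamma$. Thus, without feedthrough,
\[
\gamma_{con}\le\gamma_{sc}\max_{i,l}\sqrt{(1-\epsilon_i)/(1-\epsilon_l)} .
\]
Throughout this section we take $b=1$ in (\ref{scale}) and put
\[
m=\min\{N,n\},\qquad d=\max_i\|D_i\| .
\]

\begin{Thm}[Multi-objective]\label{thm:main}
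A controller that is feasible in Algorithm 2 at level $\gamma$ is feasible in Algorithm 1, with $Q_i=(1-\epsilon_i)Q$, at level $m\gamma+(m-1)d$. Hence $\gamma_{sc}\le(2m-1)\gamma_{new}$ in general, and $\gamma_{sc}\le m\gamma_{new}$ without feedthrough.
\end{Thm}

\begin{proof}
Apply Lemma~\ref{lem:avg} with $A_i=A$. Writing $R_\lambda=-\He(AX_\lambda)$ and $M_i=M_i(X_\lambda,\gamma)$, we have $\sum\lambda_iM_i<R_\lambda$ for every $\lambda$. We claim that some $\lambda$ satisfies
\begin{equation}\label{bal}
M_i<mR_\lambda,\qquad i=1,\dots,N .
\end{equation}
If $m=N$, take equal weights. If $m=n$, we balance traces, as in the equivalence theorem of Kiefer and Wolfowitz \cite{kw}. The functions $f_i(\lambda)=\tr(R_\lambda^{-1}M_i)$ are continuous on the simplex, and $\sum\lambda_if_i(\lambda)<n$. Let $\Pi$ be the Euclidean projection onto the simplex. By Brouwer's theorem, some $\lambda$ satisfies $\lambda=\Pi(\lambda+f(\lambda))$. At this point $f(\lambda)^T(\lambda'-\lambda)\le0$ for every $\lambda'$ in the simplex. Taking the vertices for $\lambda'$ gives $f_i(\lambda)<n$ for all $i$. Since $M_i\ge0$, this implies (\ref{bal}).

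For $\gamma'=m\gamma+(m-1)d$ we have $\Gamma_i(\gamma')\ge m\Gamma_i(\gamma)$. Therefore $M_i(X_\lambda,\gamma')\le M_i/m<R_\lambda$, and $Q=X_\lambda$ is the required matrix. Finally, $d<\gamma$ gives $\gamma'\le(2m-1)\gamma$.
\end{proof}

\begin{Rem}\rm
A second common slack matrix does not raise this limit. Replace $G(p-\tau r)$ in (\ref{form}) by $G_1p+G_2r$, with $G_1,G_2$ shared by all channels, as in the S-variable approach \cite{epa}. Averaging at a common $r$ gives (\ref{avg}) with $X_\lambda=\sum\lambda_iX_i$, and the rest of the proof is unchanged.
\end{Rem}

\begin{Rem}\label{rem:true}\rm
Let $N=n=2$, $A=-I$, $B_1=C_2^T=e_1$, $B_2=C_1^T=e_2$ and $D_i=0$. Both gains are zero. With $Q_i=c_iQ$, the diagonal entries of the two Riccati inequalities give $4\gamma^2>c_1/c_2$ and $4\gamma^2>c_2/c_1$. Thus $\gamma_{sc}\ge1/2$, and Theorem~\ref{thm:main} gives $\gamma_{new}\ge1/4$ for every choice of the $\epsilon_i$.
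\end{Rem}

\subsection{Example: Equal Scalars}

In the examples of Section~\ref{sec:multi} the closed loop is prescribed, as it is for state feedback on a plant that the input does not affect. We specify the scaled data directly. It suffices to give an example with $k\le m$ states and $k$ channels. Further channels repeat the matrices of the first. Further states are left disconnected, with $A=-I$, $G=I$ and $X_i=(1+\tau_i)I$, and contribute $-2|p|^2-2\tau_i|r|^2$ to $\Phi_i$.

\begin{Thm}\label{thm:sharp}
Let all $\epsilon_i$ equal any fixed $\epsilon\in(0,1)$, and let $0\le d\le1/(2m)$. There are closed loops of order $n$ with $N$ channels and $\max_i\|D_i\|=d$ for which $\gamma_{con}\ge1-d$, while $\gamma_{new}$ is arbitrarily close to $1/m-d$. Hence neither factor, $m$ or $2m-1$, in Theorem~\ref{thm:main} can be lowered.
\end{Thm}

\begin{proof}
Take $A=J_m-hI$, $B_i=C_i^T=\sqrt h\,e_i$ and $D_i=-d$. Let $\gamma>1/m-d$, so that $\gamma>d$. In Lemma~\ref{lem:light}, with $s=\sigma=1$, we have $M_0(I,\gamma)=2e_ie_i^T/(\gamma+d)$. By (\ref{Yi}), its hypothesis holds with $Y=2Y_i/(\gamma+d)$. The matrix $G$ does not depend on $i$, so $\gamma_{new}\le\gamma$ for small $h$.

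On the other hand, let a common $Q$ be feasible at some level $\gamma$. The $(i,i)$ entry of the $i$th inequality gives
\[
-\He(AQ)_{ii}>\frac{h(1+Q_{ii})^2}{2(\gamma+d)}\ge\frac{2hQ_{ii}}{\gamma+d}.
\]
The left sides add up to $2h\tr Q$, so $\gamma+d>1$. Theorem~\ref{thm:main} then gives $\gamma_{new}\ge1/m-d$. The two factors are approached at $d=0$ and $d=1/(2m)$.
\end{proof}

\subsection{The Case of Distinct Scalars}

Now suppose that the $\epsilon_i$ are not all equal. Number the channels so that $\tau_1$ is the smallest and $\tau_2$ the largest of the $\tau_i=2\epsilon_i/(1-\epsilon_i)$, and put
\[
F=\left(\frac{\sqrt{\tau_2}+\sqrt{\tau_1}}{\sqrt{\tau_2}-\sqrt{\tau_1}}\right)^2 .
\]
A slack matrix that serves two different scalars is strongly restricted. As a result, the two extreme MIs alone produce a Lyapunov matrix for all the channels.

\begin{Thm}\label{thm:spread}
If all $D_i=0$, then $\gamma_{sc}\le7F\gamma_{new}$, whatever $N$ and $n$ are.
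\end{Thm}

\begin{proof}
Let Algorithm 2 be feasible at level $\gamma$. Take $X=X_\lambda$ and $\tau=\tau_\lambda$ for $\lambda_1=\lambda_2=\frac12$, and put $t=\sqrt{\tau_1/\tau_2}$. Given $p\ne0$ and $r$, define $f>0$ and $g\ge0$ by
\[
f^2=-2p^TAGp,\qquad g^2=2\tau^2r^TGr/\tau_1 .
\]
By (\ref{low}), (\ref{high}) and $\tau_i\ge\tau_1$, every channel satisfies
\begin{equation}\label{fg}
|B_i^Tp|^2+|C_iGp|^2<\gamma f^2,\qquad|\tau C_iGr|^2\le\gamma g^2 .
\end{equation}
For $k=1,2$ and real $x$, the value $\Phi_k(p,x\tau r/\tau_k,0,0)$ is negative and has the form $-f^2+\ell_kx-(\tau_1/\tau_k)g^2x^2$. Hence $\ell_1\le2fg$ and $\ell_2\le2tfg$. Setting $x=1$ and using (\ref{sum}), we obtain
\[
-2p^TXr+2(A^Tp+r)^TG(p-\tau r)\le-E,\qquad E=\tfrac12\big[(f-g)^2+(f-tg)^2\big].
\]
Minimizing $E$ over $g$ gives $E\ge2\theta f^2$, and minimizing over $f$ gives $E\ge2\theta'g^2$, where
\[
\theta=\frac{(1-t)^2}{4(1+t^2)},\qquad\theta'=\frac{(1-t)^2}{8}.
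\]
So $E\ge\theta f^2+\theta'g^2$. Now fix $i$ and take $r=-A^Tp-C_i^Tv$. By (\ref{fg}),
\begin{align*}
2p^TX(A^Tp+C_i^Tv)&\le-\theta f^2-\theta'g^2+2|v|\big(|C_iGp|+|\tau C_iGr|\big)\\
&<-\frac\theta\gamma|B_i^Tp|^2+\gamma\Big(\frac1\theta+\frac1{\theta'}\Big)|v|^2 .
\end{align*}
Since $v$ is arbitrary,
\[
\He(AX)+\frac\theta\gamma B_iB_i^T+\frac{XC_i^TC_iX}{\gamma(1/\theta+1/\theta')}<0 .
\]
Rescale $X$ by the positive constant that equalizes the last two coefficients. This gives one $Q$ that is feasible for all $i$ at the level $\gamma'$ with
\[
\Big(\frac{\gamma'}\gamma\Big)^2=\frac1\theta\Big(\frac1\theta+\frac1{\theta'}\Big)=\frac{16(1+t^2)(3+t^2)}{(1-t)^4}\le48\Big(\frac{1+t}{1-t}\Big)^4=48F^2. \qedhere
\]
\end{proof}

\subsection{Example: Distinct Scalars}

\begin{Thm}\label{thm:spreadlow}
Fix $N,n\ge2$ and scalars $\epsilon_i$ that are not all equal. Let $S$ be the supremum of $\gamma_{sc}/\gamma_{new}$ over closed loops with all $D_i=0$ and $0<\gamma_{new}<\infty$. Then $S\ge(k^{-1/2}+F^{-1/2})^{-2}$ for every even $k$ with $2\le k\le m$. Consequently,
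\[
\tfrac16\min\{N,n,F\}\le S\le\min\{N,n,7F\}.
\]
The lower bound remains valid if Algorithm 1 may use $Q_i=c_iQ$ with arbitrary $c_i>0$.
\end{Thm}

\begin{proof}
For even $k$, the matrix $U_k$ has orthonormal eigenvectors $u_{\pm1},\dots,u_{\pm k/2}$, with $u_{-l}=\bar u_l$, whose entries all have modulus $k^{-1/2}$. Let $\Omega$ be the real skew-symmetric matrix with $\Omega u_l=j\omega_lu_l$, where $\omega_{\pm l}=\pm h^l$ for $l>0$ and $h$ is small. Put
\[
\tau_0=\sqrt{\tau_1\tau_2},\qquad\eta_0=\tfrac14(\sqrt{\tau_2}-\sqrt{\tau_1})^2,\qquad\eta=\eta_0\big(1+\sqrt{F/k}\big),
\]
so that $\eta_0+\tau_0=F\eta_0$. The example is
\[
H=\eta\,\Omega^T\Omega,\qquad A=\Omega-H,\qquad B_i=C_i^T=H^{1/2}e_i,\qquad G=I+\tau_0\Omega .
\]

\emph{Conventional MIs.} Suppose that $\He(AQ)+(B_iB_i^T/c_i+c_iQC_i^TC_iQ)/\gamma<0$ for all $i$. Test this at $p_i=H^{-1/2}e_i$, and let $y_i=C_iQp_i$. We get
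\[
-p_i^T\He(AQ)p_i>(1/c_i+c_iy_i^2)/\gamma\ge2y_i/\gamma .
\]
Since $H^{-1}\Omega$ is skew-symmetric, the left sides add up to $2\tr Q$. Also $\sum y_i=\tr Q$. Hence $\gamma>1$.

\emph{Dilated MIs.} We use the strict Kalman--Yakubovich--Popov lemma \cite{ran}, applied to $\dot p=r=u-p$. It says that a real quadratic form in $(p,r)$ becomes negative definite on adding $-2p^TXr$, for some symmetric $X$, if and only if its Hermitian extension is negative at all nonzero vectors $(p,j\omega p)$, $\omega\in\mathbb R$, and $(0,r)$. Fix a channel $i$, write $\tau=\tau_i$, and set
\[
\Theta(\omega)=\He\big((1-j\tau\omega)(j\omega I-A)G\big),\qquad
W(\omega)=B_iB_i^T+(1+\tau^2\omega^2)G^TC_i^TC_iG .
\]
After maximizing (\ref{form}) over $w,v$, the condition at $(p,j\omega p)$ reads $W<\gamma\Theta$. The condition at $(0,r)$ is its limit after division by $\omega^2$, and $\Theta/\omega^2\to2\tau I$. It is therefore enough to have $\Theta>0$ and $\sup_\omega\tr(\Theta^{-1}W)<\gamma$. The resulting $X_i$ is positive definite, because $\He(AX_i)<0$ and $A$ is stable.

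Let $q(x)=\eta+(x-1)(\tau x-\tau_0)$. The function $(\tau-\tau_0)^2/(4\tau)$ is convex in $\tau$ and equals $\eta_0$ at $\tau_1$ and $\tau_2$. Hence
\[
q(x)\ge\eta-\eta_0>0\ \text{ for all }x,\qquad q(x)\ge q(0)\ge F\eta_0\ \text{ for }x\le0 .
\]
With $x_l=\omega/\omega_l$, the eigenvalue of $\Theta(\omega)$ on $u_l$ is $2\omega_l^2\big(q(x_l)+\eta\tau\tau_0x_l\omega_l^2\big)$, and
\[
u_l^*Wu_l=\frac{\eta\omega_l^2}k\big(1+(1+\tau^2x_l^2\omega_l^2)(1+\tau_0^2\omega_l^2)\big).
\]
Since $q(x)/(1+x^2)$ is bounded away from zero, $\Theta>0$ for small $h$, and
\[
\tr(\Theta^{-1}W)=\frac1k\sum_l\frac\eta{q(x_l)}+O(h^2)
\]
uniformly in $\omega$. At most one $x_l$ lies in $(h^{1/2},h^{-1/2})$. Every other $x_l$ satisfies $1/q(x_l)\le1/q(0)+o(1)$, uniformly. Therefore
\[
\gamma_{new}\le\frac\eta{k(\eta-\eta_0)}+\frac\eta{F\eta_0}+o(1)=\big(k^{-1/2}+F^{-1/2}\big)^2+o(1).
\]
This proves the first claim. For the second, take $k=2\lfloor m/2\rfloor\ge2m/3$, and use Theorems~\ref{thm:main} and~\ref{thm:spread}.
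\end{proof}

\section{A multi-objective problem with an actuator constraint}

We now turn to the problem of \cite{sj}. The closed loop has one channel $(B,C)$, with $D=0$. The control is $u=Kx$, which covers state feedback and strictly proper compensators. The disturbance satisfies $|w(t)|\le w_{max}$, the actuator limit is $u_{lim}$, and $\rho=u_{lim}^2/w_{max}^2$. Both algorithms minimize $\gamma$ and search over $\alpha>0$.
\begin{itemize}
\item \textbf{Algorithm 1} (Conventional): The matrix $cQ$ satisfies (\ref{con}), where $Q>0$ and
\begin{equation}\label{inv}
\He(AQ)+\alpha Q+BB^T/\alpha<0,\qquad KQK^T<\rho I .
\end{equation}
The algorithm of \cite{sj} has $c=1$.
\item \textbf{Algorithm 2} (Dilated): Three MIs of the form (\ref{dil}) hold with a common $G$. The $L_2$ gain MI has the data $(A,B,C,\gamma)$, with $X_1$ and $\epsilon_1$. The invariant set MI has state matrix $A+\frac\alpha2I$, input matrix $B$, no output and level $\alpha$, with $X_2$ and $\epsilon_2$. The constraint MI has state matrix $-\frac12I$, no input, output matrix $-K$ and level $\rho$, with $X_2$ and $\epsilon_3$.
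\end{itemize}

\begin{Thm}[Bounded actuator]\label{thm:sat}
Let a controller be feasible in Algorithm 2 with level $\gamma$ and limit $u_{lim}$. Then it is feasible in Algorithm 1 with limit $(1+\delta)u_{lim}$
\begin{itemize}
\item[(a)] at level $33\gamma/\delta$, with $c=(1-\epsilon_1)/(1-\epsilon_2)$, if $\epsilon_1\ge\epsilon_2$ and $0<\delta\le1$;
\item[(b)] at level $(1+1/\delta)^{3/2}\gamma$, with some $c>0$, for any $\epsilon_1,\epsilon_2,\epsilon_3$ and any $\delta>0$.
\end{itemize}
\end{Thm}

For a shared $\epsilon$, part (a) has $c=1$ and compares exactly the two algorithms of \cite{sj}. The best independent scalars reported there also satisfy $\epsilon_1\ge\epsilon_2$, in both examples.

\begin{proof}
Let $|v|=1$ and $\xi=K^Tv\ne0$. Put $x_2=\xi^TX_2\xi$ and $g_0=\xi^TG\xi$, for the unscaled $G$. The constraint MI, tested at $(\xi,-g_0v/\rho,0)$, gives $x_2<2g_0-g_0^2/\rho$. Hence
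\begin{equation}\label{xg}
x_2<\rho,\qquad0<g_0<2\rho .
\end{equation}
From now on we use the scaled data with $b=1-\epsilon_2$. The matrices $X_2$ and $B$ of the second MI are unchanged, and $g=\xi^TG\xi<2\rho$. The first MI has $B_1=B/\sqrt{c_0}$ and $C_1=\sqrt{c_0}\,C$, where $c_0=(1-\epsilon_1)/(1-\epsilon_2)$. Apply Lemma~\ref{lem:avg} to these two MIs with weights $\lambda$ and $1-\lambda$, and denote the averages by $X$ and $\tau$. With $\alpha'=(1-\lambda)\alpha$,
\begin{equation}\label{two}
R:=-\He(AX)>\alpha'X+\frac{1-\lambda}\alpha BB^T+\frac\lambda\gamma\big(B_1B_1^T+XC_1^TC_1X\big).
\end{equation}

(a) Put $\beta=\alpha\tau_2$, $\eta=2\delta/3$ and $\lambda=\eta/(8+\beta)\le\delta/12$. By (\ref{two}), the matrix $Q=X/(1-\lambda)^2$ satisfies the first inequality of (\ref{inv}) with $\alpha'$. Since $\tau_1\ge\tau_2$, we have $\tau_2\le\tau\le\min\{\tau_1,\tau_2/(1-\lambda)\}$.

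\emph{The constraint.} Let $x_1=\xi^TX_1\xi$ and $\zeta=-\xi^TAG\xi>0$. Testing $\Phi_1$ at $(p,r)=(\xi,-\xi/\tau_1)$ and $\Phi_2$ at $(\xi,2\xi/\tau_2)$, with the other variables zero, gives
\[
x_1<2(g+\tau_1\zeta),\qquad\tau_2\zeta<2x_2+2g+\beta g/2<(6+\beta)\rho .
\]
Therefore
\[
\xi^TX\xi<\rho+2\lambda(g+\tau\zeta)\le\rho\Big(1+\frac{2\lambda(8+\beta)}{1-\lambda}\Big)\le\rho\Big(1+\frac{16\delta}{11}\Big).
\]
Since $1+8\delta/11\le(1+\delta)(1-\delta/12)$ for $\delta\le1$, it follows that $KQK^T<(1+\delta)^2\rho I$.

\emph{The input term.} By (\ref{floor}), $X\ge\lambda\tau X_1/\tau_1\ge\lambda\tau_2B_1B_1^T/(2\gamma)$. Inserting this in (\ref{two}) gives
\[
R>\frac\lambda\gamma\Big(1+\frac{(1-\lambda)\beta}2\Big)B_1B_1^T\ge\frac\eta{9\gamma}B_1B_1^T .
\]

\emph{The output term.} We claim that $R\ge\frac\eta{9\gamma}XC_1^TC_1X$. If $\beta\le1$, then $\lambda\ge\eta/9$ and (\ref{two}) suffices. If $\beta>1$, put $\nu=\alpha'\tau/2\ge11/24$. By (\ref{sum}) with all $w_i,v_i$ zero,
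\[
-2p^TXr+2\big(A^Tp+\tfrac{\alpha'}2p+r\big)^TGy\le0,\qquad y=p-\tau r .
\]
For arbitrary $p$ and $v$, choose $r=-(A^Tp+C_1^Tv)/(1+\nu)$. The vector in parentheses becomes $\nu y/\tau-C_1^Tv$. Using (\ref{high}) and $\tau\le\tau_1$, we find
\[
\frac{2p^TX(A^Tp+C_1^Tv)}{1+\nu}\le-\frac\nu\gamma|C_1Gy|^2+2v^TC_1Gy\le\frac\gamma\nu|v|^2 .
\]
Hence $R\ge\frac\nu{(1+\nu)\gamma}XC_1^TC_1X$. As $\nu/(1+\nu)\ge11/35>\eta/9$, the claim follows.

Averaging the two bounds on $R$ and passing to $Q$ gives
\[
-\He(AQ)>\frac{\eta(1-\lambda)^2}{18\gamma}\big(B_1B_1^T+QC_1^TC_1Q\big).
\]
The coefficient is at least $\delta/(33\gamma)$, so $c_0Q$ satisfies (\ref{con}) at level $33\gamma/\delta$.

(b) Take $\lambda=\delta/(1+\delta)$. By (\ref{two}), a positive multiple $V_1$ of $x^TX^{-1}x$ satisfies
\[
\dot V_1+\alpha'V_1<|w|^2-(\lambda/\gamma)^2|z|^2\qquad\text{for }(x,w)\ne0 .
\]
Lemma~\ref{lem:avg} for the second MI alone shows that $V_2=x^TX_2^{-1}x$ satisfies $\dot V_2+\alpha'V_2<\alpha|w|^2$. Define $Q$ by $x^TQ^{-1}x=V=(1-\lambda)^2V_2+\lambda\alpha'V_1$. Then
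\[
\dot V+\alpha'V<\alpha'\big(|w|^2-|z|^2/\gamma'^2\big),\qquad\gamma'=\lambda^{-3/2}\gamma .
\]
This gives the first inequality of (\ref{inv}) with $\alpha'$, and it gives (\ref{con}) at level $\gamma'$ for $(\alpha'/\gamma')Q$. Finally, $Q\le(1+\delta)^2X_2$, so the constraint follows from (\ref{xg}).
\end{proof}

\subsection{Example: State Feedback}

The next result shows that the actuator margin cannot be dispensed with, and that the order $1/\delta$ in part (a) is correct. Let $\gamma_{con}(u_{lim})$ be the infimum in Algorithm 1 with $c=1$. Let $\gamma_{new}(u_{lim})$ be the infimum in Algorithm 2 with a search over one shared $\epsilon$.

\begin{Thm}\label{thm:satlow}
Let $n\ge2$ and $\delta\ge0$. Over state feedback problems with $n$ states, $n$ control inputs and $D=0$,
\[
\sup\frac{\gamma_{con}((1+\delta)u_{lim})}{\gamma_{new}(u_{lim})}\ge\frac1{2(1+\delta)^2(\delta+1/n)} .
\]
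If Algorithm 1 also searches over $c$, the same holds with $\sqrt{\delta+1/n}$ in place of $\delta+1/n$.
\end{Thm}

Thus, for $c=1$, the supremum is at least $n/2$ at $\delta=0$. For $0<\delta\le1$, the supremum over all orders lies between $1/(8\delta)$ and $33/\delta$.

\begin{proof}
Fix $s>1$, and let $\rho=s^2$ and $J=J_n$. The plant is
\[
\dot x=(J-hI)x+h\sqrt n\,e_1w,\qquad z=\begin{pmatrix}h\sqrt n\,e_2^Tx\\L(u-x)\end{pmatrix},
\]
where $h$ is small and the weight $L$ is chosen large after $h$.

\emph{Dilated MIs.} Take $K=I$, $\alpha=h$ and $\gamma=sh$. With $b=1-\epsilon$ only $G$ is scaled, and we take $G=s(I-\tau J)^{-1}$. For $X_2=sI$ and $r=Jp+y$, the form of the constraint MI is
\[
-s|p|^2-2sv^Tp-\rho|v|^2-2\tau y^TGy-2\tau\big(Jp-\tfrac12p-v\big)^TGy .
\]
In the variables $p,v,\sqrt\tau\,y$ it has a negative definite limit as $\tau\to0$, because $\rho>s$. Fix a small $\tau$. The constraint MI then holds for every $X_2$ near $sI$.

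After scaling $w$ and $v$ by $\sqrt h$, the other two MIs are of the type in Lemma~\ref{lem:light}, with $B_0=\sqrt n\,e_1$. The $L_2$ gain MI has $C_0=\sqrt n\,e_2^T$, $\sigma=1$ and level $s$. By (\ref{Yi}), the choice $Y=n(Y_1/s+sY_2)$ turns its hypothesis into $(1/s-s)I<0$. The invariant set MI has $\sigma=\frac12$ and level $1$, and $Y=nY_1$ gives $(1-s)I<0$. Hence $\gamma_{new}(u_{lim})\le sh$ for small $h$ and every $L$.

\emph{Conventional MIs.} Let $K,Q,\alpha,c$ be feasible with the larger actuator at level $\gamma$. We may assume $\gamma\le1$, since the bound sought is $O(h)$. The pair $(J,e_1)$ is controllable, because $(U_n,e_1)$ is. The bound on the gain from $w$ to $L(K-I)x$ therefore forces $K\to I$ as $L\to\infty$. For large $L$, the constraint then gives $Q<\mu^2I$, where $\mu=(1+\delta)s^2$.

Put $R=-\He(AQ)>0$, so that $\tr R=2h\tr Q\le2hn\mu^2$. Write $\alpha=th$. The matrix $\Delta=R-\alpha Q-BB^T/\alpha$ is positive definite, and $\tr\Delta=h\big((2-t)\tr Q-n/t\big)$. It follows that $t<2$, $\tr Q>n$ and $\tr\Delta\le2hn(\mu^2-\mu)$. Hence
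\[
R_{22}=\alpha Q_{22}+\Delta_{22}\le2hn\mu^2(\mu-1+1/n).
\]
Also $\He(JQ)=2hQ-R=O(h)$, so (\ref{Yi}) gives
\[
Q_{22}=\tfrac1n\tr Q+\tr\big(Y_2\He(JQ)\big)\ge1-O(h).
\]
Finally, (\ref{con}) for $cQ$ implies $\gamma R>h^2n\big(e_1e_1^T/c+cQe_2e_2^TQ\big)$. The $(2,2)$ and $(1,1)$ entries yield
\[
\gamma>\frac{ch(1-O(h))}{2\mu^2(\mu-1+1/n)},\qquad\gamma>\frac h{2c\mu^2}.
\]
Use the first bound when $c=1$, and the geometric mean of the two when $c$ is free. Divide by $sh$, and let $h\to0$ and then $s\to1$.
\end{proof}

\section{CONCLUSIONS}

We proved converses to the guarantee that dilated MIs do no worse than a common Lyapunov matrix. For $L_2$ gain objectives without feedthrough, the largest benefit of a shared $\epsilon$ is the factor $\min\{N,n\}$. Distinct scalars supply a rescaling that the conventional design can use at no cost, and the largest remaining benefit is of order $\min\{N,n,F\}$. For a bounded actuator, no feedthrough and a shared $\epsilon$, the largest benefit that survives a margin $\delta\le1$ is of order $1/\delta$.

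We have not determined the order in $\delta$ when $c$ is free or $\epsilon_1<\epsilon_2$, and the constants $7$ and $33$ are not claimed to be optimal. The results do not cover polytopic uncertainty, where Lemma~\ref{lem:avg} gives a Lyapunov matrix only for an average of the vertex systems.

\end{document}
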